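# The Critical Discount Factor of Direct Transfer $Q$-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline decision problems with little data can borrow from related environments. Direct Transfer Fitted $Q$-Iteration (DFQI), due to Luo, Gan and Cong, does so by penalizing the gap between the target $Q$-function and a weighted aggregate of jointly fitted source functions. We ask whether continued iteration finds the target when that aggregate is exactly right. For B-spline sieves, the answer is governed by an explicit critical discount factor. Below it, DFQI attains the pooled rate with an arbitrarily large number of iterations, without sample splitting, and with a correction term that involves only the optimal $Q$-functions. Above it, DFQI can do worse than ignoring the sources, even when all tasks have the same optimal $Q$-function. For three tasks with equal sample sizes and no covariate shift, the critical value is $6-3\sqrt3\approx0.804$. The restriction disappears if all tasks share a transition kernel and the sources share an optimal policy, or if the source estimates are shielded from the penalty.

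## 1 Introduction

Fitted $Q$-iteration (FQI) learns a policy from logged data by repeated regression. When target data are scarce, each regression can draw on source tasks. In DFQI (Luo, Gan and Cong, 2026), all tasks are fitted together, with an $\ell_1$ penalty on the coefficients of $Q^{(0)}-\sum_kw_kQ^{(k)}$. Only the aggregate of the sources has to resemble the target.

Joint fitting also moves the source estimates, and these generate the next Bellman responses. An error in one source is therefore passed to the other sources with its sign reversed. The existing analysis does not see the long-run effect of this feedback, because it fixes the number of iterations $\Upsilon$. Its bounds retain a term $\gamma^\Upsilon$ and so do not give consistency.

We study the following question. *If $Q^{*(0)}$ equals the weighted aggregate of the optimal source functions, or differs from it sparsely, does DFQI recover it?* The answer depends on
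$$\sum_{k=0}^K\frac{\gamma\bar\alpha_k}{1-\gamma+2\gamma\bar\alpha_k},$$
where $\bar\alpha_k$ is the largest local share of the penalty's adjustment borne by task $k$. If this sum is below one, DFQI satisfies an oracle bound for all smooth tasks. If it exceeds one, there are smooth tasks with an exact aggregate on which no number of iterations helps.

Both results follow from one reduction. Uniformly over all candidate functions, the joint Lasso update acts on the propagated error as a pointwise clipping rule.

Section 2 discusses earlier work. Section 3 sets up the problem, and Section 4 derives the critical value. Section 5 states the theorems, Section 6 gives numerical values, and Section 7 concludes. Appendix A contains the proofs.

## 2 Literature Review

**Offline reinforcement learning.** Munos and Szepesvári (2008) bound the error of fitted iteration through its one-step regression errors. Gordon (1995) proved convergence for sup-norm nonexpansive fits, and Tsitsiklis and Van Roy (1996) showed that least squares can diverge. Hao et al. (2021) analyze Lasso FQI in a model where every Bellman backup is sparse. We need sparsity only at the solution.

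**Instability of coupled iterations.** Wang et al. (2021) give a multi-agent example in which additively factorized FQI diverges for $\gamma>4/5$. They attribute this to the limited expressiveness of the additive class. In our examples the penalty vanishes at the truth, and the threshold is matched by a positive result. Our use of a weighted sup norm, together with an example that aligns all signs, follows the idea behind the theorem of Chazan and Miranker (1969) on asynchronous linear iterations.

**Transfer learning for reinforcement learning.** The closest works are Luo et al. (2026) and the two-step method of Chen, Chen and Jing (2024). Both use fresh data at each iteration. They measure discrepancy through rewards and transitions or, in the former paper, also along the fitted iterates. Other methods retarget the source responses (Chen, Li and Jordan, 2022; Chen et al., 2026), share a representation (Kausthubh and Bharadwaj, 2025), or use multi-task Gaussian processes (Guo, 2026). We know of no earlier study of the long-run behavior of DFQI.

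## 3 Methodology

### 3.1 Target and Source Data

Let $\mathcal X=[0,1]^d$, let $\mathcal A$ have $m\ge2$ actions, and fix $\gamma\in(0,1)$. Task $0$ is the target, and tasks $1,\dots,K$ are sources. Task $k$ has mean reward $r^{(k)}$, transition density $\rho^{(k)}$ and optimal action-value function $Q^{*(k)}$. Write
$$V_Q=\max_aQ(\cdot,a),\qquad V^{*(k)}=V_{Q^{*(k)}},\qquad (P^{(k)}W)(x,a)=\int\rho^{(k)}(x'\mid x,a)W(x')\,dx'.$$
Function norms and inner products use Lebesgue measure on $\mathcal X$ and counting measure on $\mathcal A$. Let $\operatorname{Reg}(Q)$ be the target value loss of a policy greedy for $Q$, under the target initial distribution $\nu^{(0)}$.

A data block contains $n_k/T$ i.i.d. trajectories of length $T$ from task $k$. Let $f_k(x,a)$ be the time-averaged density of $(X_t,A_t)$. Each iteration uses one of $L$ identically distributed blocks, on a fixed schedule. Thus $L=1$ is full data reuse, and $L=\Upsilon$ is sample splitting.

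Put $n_s=\sum_{k\ge1}n_k$, $n_{\rm all}=n_0+n_s$, $w_k=n_k/n_s$, and
$$c_0=1,\quad \omega_0=\frac{n_s}{n_{\rm all}},\qquad c_k=-w_k,\quad\omega_k=\frac{w_kn_0}{n_{\rm all}}\quad(k\ge1).$$

### 3.2 Sieve Approximation

Take the $p\asymp N^d$ tensor-product B-splines of a fixed order on the uniform grid of mesh $1/N$. Multiply them by $N^{d/2}$ and by action indicators to obtain $\xi_1,\dots,\xi_q$, with $q=mp$. Let $\mathcal Q_p$ be their span, and let $[Q]$ be the coefficient vector of $Q\in\mathcal Q_p$. We use the following standard facts (Schumaker, 2007).

* The $\xi_j$ are nonnegative and sum to $N^{d/2}$. Their supports have diameter $O(1/N)$ and bounded overlap. All but $O(N^{d-1})$ of them have integral $N^{-d/2}$.
* For $Q\in\mathcal Q_p$, $\|Q\|_2\asymp\|[Q]\|_2\asymp\|(\langle Q,\xi_j\rangle)_j\|_2$.
* There is a linear map $\mathcal I$ into $\mathcal Q_p$ with $\|[\mathcal Ig]\|_\infty\lesssim N^{-d/2}\|g\|_\infty$ and $\|g-\mathcal Ig\|_\infty\lesssim N^{-\kappa}\|g\|_{C^\kappa}$, for Hölder smoothness $\kappa$ at most the spline order.

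### 3.3 Similarity Between Target and Source Tasks

Given a penalty level $\bar\lambda$, define
$$\Psi(Q)=\Big(\sum_j\min\{[Q]_j^2,\bar\lambda^2\}\Big)^{1/2},\qquad \delta^*=\sum_{k=0}^Kc_kQ^{*(k)},\qquad\Psi^*=\Psi(\mathcal I\delta^*).$$
The square of $\Psi$ is the ideal thresholding risk of Donoho and Johnstone (1994). If $[\mathcal I\delta^*]$ has $s_0$ nonzero entries and $\ell_1$ norm $h$, then
$$\Psi^*\le\sqrt{s_0}\,\bar\lambda\wedge\sqrt{h\bar\lambda}\wedge h.$$
We call the aggregate *exact* if $\delta^*=0$.

## 4 Direct Transfer and Its Critical Discount

### 4.1 The Joint Update

With the source weight $\mu=n_s/n_0$ used by Luo et al., iteration $\tau$ of DFQI minimizes
$$\frac1{2n_0}\sum_{k=0}^K\sum_{\text{task }k}\Big\{R_t+\gamma V_{\widehat Q^{(k)}_{\tau-1}}(X_{t+1})-Q^{(k)}(X_t,A_t)\Big\}^2+\omega_0\bar\lambda\,\Big\|\Big[\sum_kc_kQ^{(k)}\Big]\Big\|_1$$
over $\mathcal Q_p^{K+1}$. On the scale of function values, the penalty level is $\Lambda=N^{d/2}\bar\lambda$.

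Let $Y_k\in\mathcal Q_p$ be the unpenalized least-squares fit for task $k$. Define $\widehat D_k$ on $\mathcal Q_p$ by $\langle\widehat D_kQ,Q'\rangle=n_k^{-1}\sum_{\text{task }k}(QQ')(X_t,A_t)$. When these operators are invertible, put $\widehat H=\sum_k\omega_k\widehat D_k^{-1}$. The first-order conditions give
$$c_k\widehat Q_\tau^{(k)}=c_kY_k-\omega_k\widehat D_k^{-1}\zeta\Big(\sum_lc_lY_l\Big).\tag{1}$$
Here $\zeta(S)$ is the unique $\zeta\in\mathcal Q_p$ such that
$$\langle\zeta,\xi_j\rangle\in\bar\lambda\,\partial|\cdot|\big([S-\widehat H\zeta]_j\big)\quad\text{for all }j.\tag{2}$$
Indeed, (2) says that $\delta=S-\widehat H\zeta$ minimizes the strictly convex function $\frac12\langle S-\delta,\widehat H^{-1}(S-\delta)\rangle+\bar\lambda\|[\delta]\|_1$.

We also consider *one-way DFQI*. It uses (1) for the target, but carries forward $\widehat Q_\tau^{(k)}=Y_k$ for each source.

### 4.2 The Critical Discount Factor

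Formula (1) divides the adjustment among the tasks. The population shares are
$$\alpha_k=\frac{\omega_k/f_k}{H},\qquad H=\sum_l\omega_l/f_l.$$
For $b_0,\dots,b_K\ge0$, define
$$u_k=\frac{\gamma b_k}{1-\gamma+2\gamma b_k},\qquad U=\sum_ku_k,\qquad\gamma_c(b)=\sup\{\gamma\in(0,1):U<1\}.$$
If $b_k>0$, then $u_k$ increases strictly from $0$ to $1/2$ as $\gamma$ goes from $0$ to $1$. Hence $\gamma_c(b)<1$ exactly when at least three of the $b_k$ are positive.

The affine functions $\Phi_k(t)=\gamma\{(1-t)u_k+t(U-u_k)\}$ satisfy
$$\Phi_k(0)=\gamma u_k,\qquad\Phi_k(b_k)=u_k+\gamma b_k(U-1).\tag{3}$$
This identity drives both sides of the threshold. For histograms it gives a convergence criterion that can be checked from visit counts.

**Proposition 1 (Contraction of the histogram update).** *Use splines of order one and a single block in which every task visits every cell. Let $\widehat\alpha_k$ be the shares computed from the histogram densities, and put $b_k=\max\widehat\alpha_k$. If $\gamma<\gamma_c(b)$, then for every $\bar\lambda\ge0$ the DFQI update is a contraction in the norm $\max_k|c_k|\|Q^{(k)}\|_\infty/u_k$.*

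## 5 Theoretical Results

### 5.1 Common Regularity Conditions

The quantities $K,T,m,d,\gamma$ are fixed. Constants may depend on them and on the constants below, but never on sample sizes, $q$ or $\Upsilon$. Rewards and transitions may vary with the sample sizes.

**Assumption 5.1.**

1. **Data process.** Transitions are Markov. Given the past and the current state-action pair, the reward noise is centered and uniformly sub-Gaussian. The $f_k$ are fixed, continuous and positive.
2. **Smoothness.** All $r^{(k)}(\cdot,a)$ and $\rho^{(k)}(x'\mid\cdot,a)$ lie in a fixed Hölder ball of smoothness $\kappa>0$, with $\kappa$ at most the spline order.
3. **Sample sizes.** We have $q\to\infty$, $q\log q=o(\min_kn_k)$ and $\log L=o(\log q)$. The $w_k$ have positive limits, and $n_0/n_s$ has a finite limit, possibly zero.
4. **Tuning and initialization.** We have $\bar\lambda\ge c_\Delta\sqrt{n_{\rm all}\log q/(n_0n_s)}$ for a sufficiently large constant $c_\Delta$. The initial functions lie in $\mathcal Q_p$ and have bounded $L_2$ norms.

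Equality in condition 4 is the tuning of Luo et al. From now on,
$$\bar\alpha_k=\lim_n\max_{x,a}\alpha_k(x,a),\qquad\gamma_c=\gamma_c(\bar\alpha).$$
In particular, $\gamma_c=1$ if $K=1$ or $n_0/n_s\to0$. In every other case $\gamma_c<1$.

For $\mathbf Q\in\mathcal Q_p^{K+1}$, define the signed errors and their Bellman images by
$$E_k=c_k(Q^{(k)}-Q^{*(k)}),\qquad y_k=\gamma c_kP^{(k)}(V_{Q^{(k)}}-V^{*(k)}).$$
Put $\mathcal E=\sum_k\|E_k\|_2$ and $s=\sum_ky_k$. A superscript $+$ denotes the value after one update. Let $a_n=\max_k\|Q^{*(k)}-\mathcal IQ^{*(k)}\|_\infty$. The Bellman equation bounds the Hölder norm of $Q^{*(k)}$, so $a_n\lesssim p^{-\kappa/d}$. Finally, $\operatorname{clip}_b$ denotes truncation to $[-b,b]$.

**Lemma 5.1 (Pointwise form of the joint update).** *Under Assumption 5.1, there are numbers $\epsilon_n\to0$ and events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ on which the following holds. For every block and every $\mathbf Q\in\mathcal Q_p^{K+1}$,*
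$$E_k^+=y_k-\alpha_k\operatorname{clip}_{\Lambda H}(s)+\Delta_k,\qquad\|\Delta\|:=\sum_k\|\Delta_k\|_2\le\epsilon_n\mathcal E+C(a_n+\Psi^*+\eta).\tag{4}$$
*Here $\eta\ge0$ depends only on the block, $\mathbb E\eta\le C\sqrt{q/n_{\rm all}}$, and $\eta\le\epsilon_n\Lambda$ on $\Omega_n$.*

Since (4) is uniform in $\mathbf Q$, it applies to iterates computed from the same data.

### 5.2 Tasks Below the Critical Discount

**Theorem 5.1 (Estimation error and value loss).** *Suppose Assumption 5.1 holds and $\gamma<\gamma_c$. There is $\theta<1$ such that, for every sequence $\Upsilon=\Upsilon_n$, DFQI satisfies*
$$\|\widehat Q^{(0)}_\Upsilon-Q^{*(0)}\|_2+\operatorname{Reg}(\widehat Q_\Upsilon^{(0)})=O_p\Big(p^{-\kappa/d}+\sqrt{q/n_{\rm all}}+\Psi^*+\theta^\Upsilon\Big).\tag{5}$$
*One-way DFQI satisfies (5) for every $\gamma\in(0,1)$.*

The four terms represent approximation, pooled estimation, correction and iteration error. For B-splines, (5) improves on the bounds of Luo et al. in three ways.

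* The number of iterations may grow, so the last term can be made negligible. With $L=1$, $n_{\rm all}$ counts all the data.
* Nothing is assumed about the sparsity or boundedness of the iterates, or about profiled matrices.
* The correction depends only on the optimal $Q$-functions. It is zero for an exact aggregate, even if rewards and transitions differ greatly.

The correction term also recovers their bound in terms of the weighted reward and transition discrepancy $h_{\rm w}$. Appendix A.7 shows that
$$\Psi^*\lesssim\Big(\sqrt{h_{\rm w}\bar\lambda}\wedge h_{\rm w}\Big)+p^{-\kappa/d}.\tag{6}$$
This does not use their transition-coefficient stability condition. That condition cannot hold for growing normalized B-spline bases, because the constant function has coefficient $\ell_1$ norm of order $\sqrt p$.

### 5.3 Transition-Homogeneous Tasks

Convexity of the maximum over actions can prevent the feedback from growing.

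**Theorem 5.2 (Sources with a common optimal policy).** *Suppose Assumption 5.1 holds, all tasks share a transition kernel, and some policy is optimal for all sources. Then DFQI satisfies (5) for every $\gamma\in(0,1)$.*

The shared policy need not be optimal for the target. The next theorem shows that neither of the two additional conditions can be dropped.

### 5.4 Tasks Above the Critical Discount

**Theorem 5.3 (Negative transfer from an exact aggregate).** *Suppose conditions 3 and 4 hold, $\Lambda\le1$, $\gamma>\gamma_c$, and all tasks are initialized at zero. There are $c_\star>0$ and tasks satisfying Assumption 5.1 with $\delta^*=0$ such that, with probability tending to one,*
$$\|\widehat Q_\Upsilon^{(0)}-Q^{*(0)}\|_2\ge c_\star\Lambda\quad\text{and}\quad\operatorname{Reg}(\widehat Q^{(0)}_\Upsilon)\ge c_\star\Lambda\qquad\text{for all }\Upsilon\ge1.$$
*On the same tasks, both quantities are $o_p(\Lambda)$ for target-only FQI whenever $\Upsilon\to\infty$. Such tasks exist in each of two settings.*

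1. *The densities $f_k$ are prescribed arbitrarily, $T=1$, and all tasks have the same optimal $Q$-function.*
2. *There are $K+1$ actions, $T$ is arbitrary, and all tasks share their transition kernel, initial distribution and behavior policy, so that $\alpha_k\equiv\omega_k$.*

The rewards in these examples are proportional to $\Lambda$. At the tuning of Luo et al., $\Lambda\asymp\sqrt{q\log q/n_0}$, which exceeds the target-only scale by a factor $\sqrt{\log q}$. Larger penalties widen the gap. For $\Lambda=1$, an exact aggregate and $\Upsilon\to\infty$, DFQI is consistent below $\gamma_c$ and can be inconsistent above it.

## 6 Numerical Values

Take equally sized sources and no covariate shift. Put $e=\lim n_0/n_{\rm all}$ and $z=2e(1-1/K)$. For $K\ge2$ and $e>0$, the equation $U=1$ says that $t=1/\gamma_c-1$ is the positive root of
$$t^2+(1-z)t-(1-e)z=0.$$

| $n_s/n_0$ | 1 | 2 | 10 | 100 |
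|---|---|---|---|---|
| $\gamma_c$ for $K=2$ | 0.764 | 0.804 | 0.923 | 0.990 |
| $\gamma_c$ for $K=5$ | 0.649 | 0.711 | 0.882 | 0.985 |

As $e\to0$, we have $1-\gamma_c\sim2(1-1/K)e$. A guarantee for all tasks thus requires a source-to-target ratio of the order of the horizon $1/(1-\gamma)$.

Covariate shift can lower the threshold further. If each task has a region that it alone covers poorly, every $\bar\alpha_k$ approaches one and $\gamma_c$ approaches its infimum $1/K$.

## 7 Conclusion

With two or more sources, a correct aggregate does not ensure that DFQI finds the target. The worst-case boundary is an explicit function of the sample sizes and design densities, and the one-way update removes it without changing the rate. Our results do not cover $\gamma=\gamma_c$ or multiscale wavelet penalties, and we have not tracked the dependence of the constants on $\gamma$.

## Appendix A Proofs of the Theoretical Results

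Every $o(1)$ below is deterministic and uniform over blocks, iterations and candidate functions. Fix constants with $0<H_-\le H\le H_+$. Let $\Pi$ be the orthogonal projection onto $\mathcal Q_p$, and choose a point $z_j$ in the support of each $\xi_j$.

### A.1 Proof of Proposition 1

For order one, $\widehat D_k$ is multiplication by the histogram density. So (1) reads
$$c_k\widehat Q^{(k)}_\tau=c_kY_k-\widehat\alpha_k\operatorname{clip}_{\Lambda\widehat H}\Big(\sum_lc_lY_l\Big).$$
Take two inputs at distance $\mathsf m$ in the stated norm. Since $Y_k$ is a cell average, the change $d_k$ in $c_kY_k$ satisfies $|d_k|\le\gamma u_k\mathsf m$.

Clipping is nondecreasing and 1-Lipschitz. The output therefore changes by $(1-t)d_k-t\sum_{l\ne k}d_l$ for some $t\in[0,b_k]$. This is at most $\Phi_k(t)\mathsf m$ in absolute value. By (3) and $U<1$, we have $\max_{[0,b_k]}\Phi_k<u_k$. ∎

### A.2 Uniform Empirical Bounds

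Let $\widehat\Sigma_k$ be the empirical Gram matrix. Let $\widehat P^{(k)}W$ be the least-squares fit to the responses $W(X_{t+1})$. Put
$$g_k=\frac1{n_k}\sum_{\text{task }k}\xi(X_t,A_t)\{R_t+\gamma V^{*(k)}(X_{t+1})-Q^{*(k)}(X_t,A_t)\},$$
and let $\varepsilon_k$ be the spline with coefficients $\widehat\Sigma_k^{-1}g_k$.

**Lemma A.1.** *We have $\mathbb E\|g_k\|_2^2\le Cq/n_k$. With probability tending to one, the following hold for all blocks, all $k$ and all $Q,Q'\in\mathcal Q_p$.*

*(a) The eigenvalues of $\widehat D_k$ lie in $[C^{-1},C]$, and*
$$\|\widehat D_kQ-f_kQ\|_2+\|\widehat D_k^{-1}Q-Q/f_k\|_2\le o(1)\|Q\|_2.$$
*The same is true of the pair $(\widehat H,H)$.*

*(b) For $W=V_Q-V_{Q'}$, $\|\widehat P^{(k)}W-P^{(k)}W\|_2\le o(1)\|Q-Q'\|_2$.*

*(c) For a constant $C_0$, $\max_j|\langle\widehat H^{-1}Q,\xi_j\rangle|\le C_0\|[Q]\|_\infty$.*

*(d) $\|[\varepsilon_k]\|_\infty\le C\sqrt{\log q/n_k}$ and $\|\varepsilon_k\|_2\le C\|g_k\|_2\le o(1)\Lambda$.*

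*Proof.* We use the matrix Bernstein inequality (Tropp, 2012). Let $Z_i$ be independent centered $d_1\times d_2$ matrices with $\|Z_i\|\le b$, and suppose $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $v$. Then
$$\mathbb P\Big(\big\|\textstyle\sum_i Z_i\big\|\ge t\Big)\le(d_1+d_2)\exp\{-t^2/(2v+2bt/3)\}.$$
We apply it with one summand per trajectory. Failure probabilities $O(q^{-2})$ can be summed over the $L\le q$ blocks.

**Part (a).** The trajectory Gram matrices have norms and second moments of order at most $q$. Hence $\|\widehat\Sigma_k-\mathbb E\widehat\Sigma_k\|\le C\sqrt{q\log q/n_k}$ with probability $1-O(q^{-2})$. This gives the eigenvalue bounds and
$$\|\widehat D_kQ-\Pi(f_kQ)\|_2\le o(1)\|Q\|_2.$$

For $\psi\in\{f_k,1/f_k,1/H\}$, put $Q^\psi=\sum_j\psi(z_j)[Q]_j\xi_j$. Uniform continuity and locality give $\|Q^\psi-\psi Q\|_2\le o(1)\|Q\|_2$. Taking $\psi=f_k$ removes $\Pi$ from the last display. Then $\widehat D_kQ^{1/f_k}$ is within $o(1)\|Q\|_2$ of $Q$, which proves the claim for the inverse. Summing over $k$ gives the claim for $\widehat H$, and $\psi=1/H$ handles $\widehat H^{-1}$.

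**Part (b).** Divide each knot cube into $J^d$ equal subcubes. Let $J\to\infty$ so slowly that $J\le q$ and $J^dq\log q=o(\min_kn_k)$. Let $\overline W$ and $O$ be the step functions giving the mean and the oscillation of $W$ on each subcube. We first show that
$$\|O\|_2\le o(1)\|Q-Q'\|_2.\tag{A.1}$$

Rescale a knot cube to the unit cube, and let $e$ be the supremum of $|Q-Q'|$ on it. Let $a_t(x)$ be the first greedy action for $Q'+t(Q-Q')$. Then
$$W(x)=\int_0^1(Q-Q')(x,a_t(x))\,dt.$$
Fix $t$. The action $a_t$ is constant on any subcube that avoids the zero sets of at most $m^2$ nonzero polynomials of bounded degree. On such a subcube the integrand oscillates by at most $Ce/J$. On the others it oscillates by at most $2e$.

Normalize each such polynomial $\varpi$ to have sup norm one. A subcube meeting its zero set lies in $\{|\varpi|\le C/J\}$. The volume of this set is upper semicontinuous in $\varpi$ and decreases to zero as $J\to\infty$. By Dini's theorem on the compact unit sphere of polynomials, the convergence is uniform. So the exceptional subcubes have total volume $o(1)$.

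Minkowski's inequality in $t$ now bounds the $L_2$ norm of $O$ on the unit cube by $o(1)e$. Equivalence of norms on polynomials and summation over knot cubes give (A.1).

Next put
$$\widehat GW=n_k^{-1}\sum_{\text{task }k}\xi(X_t,A_t)W(X_{t+1}),\qquad GW=(\langle f_kP^{(k)}W,\xi_j\rangle)_j.$$
Both maps preserve nonnegativity, and $\|G\|\le C$. Let $\chi$ be the vector of $L_2$-normalized subcube indicators. On step functions, $\widehat G$ is the average of the matrices $\xi(X_t,A_t)\chi(X_{t+1})^\top$, and its mean is $G$. Since all densities are bounded, the trajectory averages have norms and second moments $O(J^dq)$. Bernstein's inequality gives $\|\widehat G-G\|=o(1)$ on step functions, with probability $1-O(q^{-2})$.

By positivity, $|(\widehat G-G)(W-\overline W)|\le(\widehat G+G)O$ coordinatewise. With (A.1), this yields
$$\|(\widehat G-G)W\|_2\le o(1)\|\overline W\|_2+C\|O\|_2\le o(1)\|Q-Q'\|_2.$$
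Hence $\widehat P^{(k)}W$ equals $\widehat D_k^{-1}\Pi(f_kP^{(k)}W)$ up to the required error. Finally, $P^{(k)}W$ is within $CN^{-\kappa}\|W\|_2$ of a spline, so (a) completes the proof of (b).

**Part (c).** If $\mathbf a=(\langle\zeta,\xi_j\rangle)_j$, then $[\widehat H\zeta]=M\mathbf a$, where $M=\sum_k\omega_k\widehat\Sigma_k^{-1}$. All these matrices are block diagonal in the action. Index each block by points of $\mathbb Z^d$.

We use the conjugation argument of Combes and Thomas (1973). Suppose $A\succeq C^{-1}I$ has entries decaying exponentially away from the diagonal. Put $Z=\operatorname{diag}(e^{t|i-j|})_i$ for a fixed $j$. The Schur test gives $\|ZAZ^{-1}-A\|=O(t)$. For a small fixed $t>0$, it follows that $\|ZA^{-1}Z^{-1}\|\le2C$, and hence $|(A^{-1})_{ij}|\le2Ce^{-t|i-j|}$.

Apply this first to the banded matrices $\widehat\Sigma_k$ and then to $M$. It shows that $\widehat\Sigma_k^{-1}$ and $M^{-1}$ have bounded absolute row sums, which proves (c).

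**Part (d).** The summands of $g_k$ are martingale differences, which gives the second-moment bound. The innovations are conditionally sub-Gaussian. Let $\mathcal G$ be the event in (a) for this block. The exponential supermartingale inequality gives
$$\mathbb P(|g_{kj}|>t,\ \mathcal G)\le2e^{-n_kt^2/C}.$$
A union bound and the row-sum bound above prove the first claim.

By Minkowski's inequality, $\|g_k\|_2^2\mathbf 1_{\mathcal G}$ has $L_r$ norm at most $Cqr/n_k$ for $r\ge1$. It therefore exceeds $C'qr/n_k$ with probability at most $e^{-r}$. Take $r=\sqrt{\log(2L)\log q}$. Then $Le^{-r}\to0$ and $r=o(\log q)$. Since $\Lambda^2\gtrsim q\log q/n_k$, the second claim follows. ∎

### A.3 Proof of Lemma 5.1

Let $\Omega_n$ be the event of Lemma A.1. Write $F\simeq F'$ if $\|F-F'\|_2\le o(1)\mathcal E+C(a_n+\Psi^*)$.

**Step 1: Unpenalized fits.** In the responses, replace $Q^{*(k)}$ by $\mathcal IQ^{*(k)}$ and $V^{*(k)}$ by $V_{\mathcal IQ^{*(k)}}$, leaving the innovations unchanged. This changes each response by $O(a_n)$, and hence the fit by $O(a_n)$ in $L_2$. Lemma A.1(b) then gives
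$$\big\|c_k(Y_k-\mathcal IQ^{*(k)}-\varepsilon_k)-y_k\big\|_2\le o(1)\|E_k\|_2+Ca_n.\tag{A.2}$$

For a continuous function $F$, put $F_N=N^{-d/2}\sum_jF(z_j)\xi_j$. The Hölder norm of $s$ is at most $C\mathcal E$, so $s_N\simeq s$. With $\varepsilon=\sum_kc_k\varepsilon_k$, we obtain
$$\sum_kc_kY_k\simeq\mathcal I\delta^*+\varepsilon+s_N.$$

**Step 2: Removing the discrepancy.** We claim that, for all splines $S,S'$,
$$\|\zeta(S)-\zeta(S')\|_2\le C\Psi(S-S')\le C'\|S-S'\|_2.\tag{A.3}$$
Put $\mathbf a_j=\langle\zeta(S)-\zeta(S'),\xi_j\rangle$ and $\mathbf b=[S-S']$. Monotonicity of the subdifferential in (2) gives $\mathbf a_j(\mathbf b-M\mathbf a)_j\ge0$ for every $j$.

Sum this over $\mathcal J=\{j:|\mathbf b_j|\le\bar\lambda\}$. The eigenvalue bounds on $M$ give $\|\mathbf a_{\mathcal J}\|_2\le C(\|\mathbf b_{\mathcal J}\|_2+\|\mathbf a_{\mathcal J^c}\|_2)$. Also $|\mathbf a_j|\le2\bar\lambda$ for every $j$. This proves (A.3). Consequently $\zeta(\sum_kc_kY_k)\simeq\zeta(\varepsilon+s_N)$.

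**Step 3: Smooth inputs are clipped.** Put $\zeta_0=\operatorname{clip}_\Lambda(s/H)$ and $\delta_0=s-H\zeta_0$. Whatever the value of $\Lambda$, both functions are bounded by $C\mathcal E$ and oscillate by $o(1)\mathcal E$ on each spline support.

Define $\widetilde\zeta\in\mathcal Q_p$ by $\langle\widetilde\zeta,\xi_j\rangle=N^{-d/2}\zeta_0(z_j)$. This number belongs to $\bar\lambda\,\partial|\cdot|(\delta_0(z_j))$. So (2) gives the exact identity
$$\widetilde\zeta=\zeta\big((\delta_0)_N+\widehat H\widetilde\zeta\big).$$
All but $O(N^{d-1})$ basis functions have integral $N^{-d/2}$. Therefore
$$\sum_j\langle\widetilde\zeta-\zeta_0,\xi_j\rangle^2\le\{o(1)+C/N\}\mathcal E^2.$$
Thus $\widetilde\zeta\simeq\Pi\zeta_0\simeq\zeta_0$. By Lemma A.1(a), $(\delta_0)_N+\widehat H\widetilde\zeta\simeq s_N$. Now (A.3) gives $\zeta(s_N)\simeq\zeta_0$.

**Step 4: Adding the noise.** We show that
$$\zeta(\varepsilon+s_N)\simeq\widehat H^{-1}\varepsilon+\zeta_0.\tag{A.4}$$

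First suppose $\|s\|_\infty\le\Lambda\min\{H_-,1/(2C_0)\}$. By Lemma A.1(d) and the choice of $c_\Delta$, we have $\|[\varepsilon+s_N]\|_\infty\le\bar\lambda/C_0$. By Lemma A.1(c), $\widehat H^{-1}(\varepsilon+s_N)$ then solves (2). In this case $\zeta_0=s/H\simeq\widehat H^{-1}s_N$, so (A.4) holds.

Otherwise $\Lambda\le C\mathcal E$, and Lemma A.1(d) gives $\varepsilon\simeq0$. Then (A.4) follows from (A.3) and Step 3.

**Step 5: Reconstruction.** Substitute (A.2) and (A.4) into (1). By Lemma A.1(a),
$$E_k^+\simeq y_k-\frac{\omega_k}{f_k}\zeta_0+\Big(c_k\varepsilon_k-\omega_k\widehat D_k^{-1}\widehat H^{-1}\varepsilon\Big).$$
Here $\omega_k\zeta_0/f_k=\alpha_k\operatorname{clip}_{\Lambda H}(s)$.

Put $\eta=(1-\omega_0)\|g_0\|_2+\sum_{k\ge1}\|g_k\|_2$. For $k\ge1$, the term in parentheses has norm at most $C\eta$, because $\omega_k\le1-\omega_0$. These terms sum to zero over $k=0,\dots,K$, so the same bound holds for $k=0$.

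Finally, $1-\omega_0=n_0/n_{\rm all}$, and $n_k\asymp n_{\rm all}$ for $k\ge1$. The claims about $\eta$ now follow from Lemma A.1. ∎

### A.4 Proof of Theorem 5.1

**Step 1: Contraction.** Work on $\Omega_n$. Choose $b_k>\bar\alpha_k$ with $U<1$. For large $n$, $\alpha_k\le b_k$ everywhere. By (3), there is $\theta_0<1$ with $\Phi_k\le\theta_0u_k$ on $[0,b_k]$.

Put $\mathsf m=\max_k\|y_k\|_\infty/(\gamma u_k)$. At each point, the main term of (4) equals $(1-t)y_k-t\sum_{l\ne k}y_l$ for some $t\in[0,\alpha_k]$. Its absolute value is at most $\Phi_k(t)\mathsf m\le\theta_0u_k\mathsf m$. For either sign of $c_k$,
$$\min_aE_k(\cdot,a)\le c_k(V_{Q^{(k)}}-V^{*(k)})\le\max_aE_k(\cdot,a).\tag{A.5}$$
Since the transition densities are bounded, it follows that
$$\mathsf m^+\le\theta_0\mathsf m+C\|\Delta\|,\qquad\mathcal E^+\le C\mathsf m+\|\Delta\|.$$

Insert the bound on $\|\Delta\|$. Up to $O(\epsilon_n)$, the resulting recursion for $(\mathsf m,\mathcal E)$ has a triangular matrix with diagonal $(\theta_0,0)$. For large $n$, it is dominated entrywise by a fixed nonnegative matrix of spectral radius below one. As $\mathsf m\le C\mathcal E$, there is $\theta<1$ with
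$$\mathcal E_\Upsilon\le C\theta^\Upsilon\mathcal E_0+C\sum_{\tau=1}^\Upsilon\theta^{\Upsilon-\tau}(a_n+\Psi^*+\eta_\tau).\tag{A.6}$$
Markov's inequality for the weighted sum of the $\eta_\tau$ gives the estimation bound in (5).

**Step 2: Value loss.** For the greedy policy $\pi$, the performance-difference identity is
$$\operatorname{Reg}(Q^{(0)})=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\big[V^{*(0)}(X_t)-Q^{*(0)}(X_t,\pi(X_t))\big].\tag{A.7}$$
Each integrand lies between $0$ and $2\max_a|E_0(X_t,a)|$. The states have uniformly bounded densities; at $t=0$ this follows from the bound on $f_0$. Hence $\operatorname{Reg}(Q^{(0)})\le C\|E_0\|_2$.

**Step 3: The one-way update.** Equation (4) still holds for the target. By (A.2), it holds for each source with $\alpha_k$ replaced by zero. Take $b_0=1$, so that $u_0<1/2$, and take the other $b_k$ small and positive. Then $U<1$, and Steps 1 and 2 apply. ∎

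### A.5 Proof of Theorem 5.2

**Step 1: A preliminary bound.** The clipped term in (4) has norm at most $C\Lambda$. Move it into the remainder and repeat the proof of (A.6) with $t=0$. Since $\Psi^*\le C\Lambda$ and $\eta\le\epsilon_n\Lambda$, this gives $\mathcal E_\tau\le C(\Lambda+a_n+\theta^\tau)$ on $\Omega_n$. Consequently
$$(\Psi^*/\Lambda)\,\mathcal E_\tau\le C(\Psi^*+a_n+\theta^\tau).\tag{A.8}$$

**Step 2: Convexity.** Evaluating at the target's greedy action gives $\sum_kc_kV_{Q^{(k)}}\le\max_a\sum_kc_kQ^{(k)}$. Evaluating at the sources' common optimal action gives $\sum_kc_kV^{*(k)}\ge-\max_a|\delta^*|$. Together with (A.5), these imply
$$\sum_kc_k(V_{Q^{(k)}}-V^{*(k)})\le\max_a\sum_kE_k+2\min\Big\{\max_a|\delta^*|,\ \sum_k\max_a|E_k|\Big\}.\tag{A.9}$$

Split the coefficients of $\mathcal I\delta^*$ at the level $\bar\lambda$. The small coefficients give a function of $L_2$ norm at most $C\Psi^*$. There are at most $(\Psi^*/\bar\lambda)^2$ large ones, so their supports have total volume at most $C(\Psi^*/\Lambda)^2$. By Cauchy–Schwarz, the minimum in (A.9) has integral at most $C\{a_n+\Psi^*+(\Psi^*/\Lambda)\mathcal E\}$. Along the iterates, (A.8) bounds the last term.

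**Step 3: One-sided recursions.** Put $\mathsf a=\sup\max(s,0)$ and $\mathsf b=\max_k\sup\max(-y_k,0)$. Then $-\mathsf b\le y_k\le\mathsf a+K\mathsf b$. Because $\sum_k\alpha_k=1$, equation (4) gives
$$\sum_kE_k^+\le\mathsf a+\sum_k\Delta_k,\qquad E_k^+\ge-\mathsf a-\mathsf b+\Delta_k.$$
The kernel is common, so $s$ is $\gamma P$ applied to the left side of (A.9). Using (A.9) and (A.5), we obtain
$$\begin{aligned}\mathsf a^+&\le\gamma\mathsf a+C\|\Delta\|+C(a_n+\Psi^*+\theta^\tau),\\ \mathsf b^+&\le\gamma(\mathsf a+\mathsf b)+C\|\Delta\|,\\ \mathcal E^+&\le C(\mathsf a+\mathsf b)+\|\Delta\|.\end{aligned}$$
Up to $O(\epsilon_n)$, this system is triangular with diagonal $(\gamma,\gamma,0)$. Thus (A.6) holds with a possibly larger $\theta<1$, and (A.7) completes the proof. ∎

### A.6 Proof of Theorem 5.3

Since $\gamma_c<1$, we have $K\ge2$ and all $\bar\alpha_k>0$. Choose $0<b_k<\bar\alpha_k$ with $U>1$. Each $\Phi_k$ is increasing, because $U>1>2u_k$. By (3), $\Phi_k(b_k)>u_k$. Set
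$$\beta=\frac{H_++1}{1-\gamma},\qquad G=\frac{2\beta}{\min_k|c_k|},\qquad A_-=1,\qquad A_+=\frac{G+K+1}{1-\gamma},$$
and put $\vartheta=\min\{1,H_-/U\}$ and $g_\star=\gamma\vartheta u_0/2$.

**Step 1: Transitions between labels.** Use labels $(k,\sigma)$, with $0\le k\le K$ and $\sigma=\pm$, and one more label $\star$. For $i=(k,\sigma)$, define $\sigma_k(i)=\sigma$ and $\sigma_l(i)=-\sigma$ for $l\ne k$.

Each pair $(i,a)$ receives a type $\operatorname{ty}(i,a)$, which is a label other than $\star$. At $\star$, one action $a_\star$ has type $(0,-)$ and all others have type $(0,+)$. We now specify the remaining types. For each task $l$, we also specify a successor map $S_l$, a set of labels $I_l$ and an action $a_l$.

* *Setting 1.* Put $\operatorname{ty}(i,a)=i$ for $i\ne\star$. Let $S_l(i,a)=(l,\sigma_l(\operatorname{ty}(i,a)))$ and $I_l=\{(l,\pm)\}$. Let $a_l$ be an action at which the limiting share attains $\bar\alpha_l$.
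* *Setting 2.* Label the actions $0,\dots,K$, and put $a_l=l$. Put $\operatorname{ty}(i,a)=(a,\sigma_a(i))$ for $i\ne\star$. Let $S_l(i,a)=\operatorname{ty}(i,a)$, and let $I_l$ contain all labels except $\star$.

In both settings, $S_l(i,a)\in I_l$, and
$$\sigma_l(S_l(i,a))=\sigma_l(\operatorname{ty}(i,a)),\qquad\operatorname{ty}(i,a_k)=(k,\sigma_k(i))\ \text{ for }i\in I_k.\tag{A.10}$$

**Step 2: Value tables.** We construct bounded tables $F_k$ with $\sum_kc_kF_k=0$. For $i\in I_k$, they will satisfy
$$\begin{aligned}F_k(i,a_k)&=v_k(i):=-\sigma_k(i)A_{\sigma_k(i)}/c_k,\\ F_k(i,a)&\le v_k(i)-\gamma\{v_k(i)-v_k(S_k(i,a))\}_+-G\qquad(a\ne a_k).\end{aligned}\tag{A.11}$$
For every task, put $F_k(\star,a_\star)=0$, and put $F_k(\star,a)=-g_\star$ for the other actions.

In Setting 1, each other label belongs to exactly one $I_k$. Define its row by equality in (A.11), and give that row to all tasks.

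In Setting 2, first consider an action $a\ge1$. The entry of source $a$ is prescribed. Make the entries of the other sources sufficiently negative, and set $F_0(i,a)=\sum_{l\ge1}w_lF_l(i,a)$. Since $K\ge2$, this achieves (A.11).

For action $0$, let $\mathrm{cap}_l$ be the upper bound in (A.11) for source $l$. Suitable source entries exist if $\sum_lw_l\,\mathrm{cap}_l\ge v_0(i)$. Consider the $K+1$ numbers $-v_0(i)$ and $w_l(\mathrm{cap}_l+G)$, one for each task. Each is at least $-1$, and the number for a task $l$ with $\sigma_l(i)=+$ is at least $(1-\gamma)A_+-1$. Such a task always exists. Their sum is therefore at least $(1-\gamma)A_+-(K+1)=G$, as required.

**Step 3: Smooth tasks.** By continuity, there are fixed disjoint closed cubes $\mathcal U_i$, one for each label, such that $\alpha_k(\cdot,a_k)\ge b_k$ on $\mathcal U_i$ for all $i\in I_k$ and all large $n$. In Setting 2 any disjoint cubes will do, and we use the uniform initial distribution and behavior policy. In Setting 1 these are determined by $f_k$.

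Let $\varphi_i$ be a smooth probability density supported in $\mathcal U_i$. Let $(\chi_i)$ be a smooth partition of unity with $\chi_i=1$ on $\mathcal U_i$. Define
$$\rho^{(k)}(x'\mid x,a)=\sum_i\chi_i(x)\varphi_{S_k(i,a)}(x'),\qquad Q^{*(k)}(x,a)=\Lambda\sum_i\chi_i(x)F_k(i,a).$$
Set $r^{(k)}=Q^{*(k)}-\gamma P^{(k)}V^{*(k)}$, so that $Q^{*(k)}$ solves the Bellman equation. With any admissible reward noise, Assumption 5.1 holds. Moreover $\delta^*=0$ and $a_n=O(\Lambda N^{-\kappa})$.

**Step 4: An invariant region.** For $i\in I_k$, put
$$e_{k,\tau}(i)=\frac{\sigma_k(i)c_k}{\Lambda}\int\varphi_i\,\big(V_{\widehat Q^{(k)}_\tau}-V^{*(k)}\big).$$
We show by induction that, on $\Omega_n$ and for large $n$,
$$|e_{k,\tau}(i)-\gamma^\tau A_{\sigma_k(i)}|\le\beta,\qquad e_{k,\tau}(i)\ge\vartheta u_k,\qquad\mathcal E_\tau\le C_1\Lambda,\tag{A.12}$$
where $C_1$ is a large constant. At $\tau=0$ this holds, because $e_{k,0}(i)=A_{\sigma_k(i)}\ge1$.

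Assume (A.12) at $\tau$. Lemma 5.1 gives $\|\Delta\|=o(1)\Lambda$. The main terms in (4) are bounded by $(A_++\beta+H_+)\Lambda$, so the third inequality persists.

On $\mathcal U_i\times\{a\}$, (A.10) gives
$$y_l=\gamma\Lambda\,\sigma_l(\operatorname{ty}(i,a))\,e_{l,\tau}(S_l(i,a)).$$
Hence $(\widehat Q_{\tau+1}^{(k)}-\Delta_k/c_k)/\Lambda$ differs from $F_k(i,a)-\gamma^{\tau+1}v_k(S_k(i,a))$ by at most $(\gamma\beta+H_+)/|c_k|<G/2$.

Let $i\in I_k$. By (A.10), the latter expression equals $(1-\gamma^{\tau+1})v_k(i)$ at $a=a_k$. By (A.11), it is smaller by at least $G$ at every other action. So $a_k$ is greedy for $\widehat Q_{\tau+1}^{(k)}-\Delta_k/c_k$ throughout $\mathcal U_i$.

Now consider any pair $(i,a)$ of type $(k,\sigma)$. Put
$$\mathsf f=\gamma e_{k,\tau}(S_k(i,a)),\qquad\mathsf g=\gamma\sum_{l\ne k}e_{l,\tau}(S_l(i,a)).$$
On $\mathcal U_i\times\{a\}$, we have
$$\frac{\sigma(E_k^+-\Delta_k)}{\Lambda}=\mathsf f-\alpha_k\operatorname{clip}_H(\mathsf f-\mathsf g)\ge\vartheta\,\Phi_k(\alpha_k).\tag{A.13}$$
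Indeed, the middle expression is nondecreasing in both $\mathsf f$ and $\mathsf g$. At their lower bounds $\gamma\vartheta u_k$ and $\gamma\vartheta(U-u_k)$, the clipping is inactive, since $\vartheta U\le H_-$.

Take $i\in I_k$ and $a=a_k$. Because $a_k$ is greedy, $e_{k,\tau+1}(i)$ is the $\varphi_i$-average of the middle expression in (A.13), up to $o(1)$. Therefore
$$e_{k,\tau+1}(i)\ge\vartheta\Phi_k(b_k)-o(1)\ge\vartheta u_k.$$
Its distance from $\gamma^{\tau+1}A_{\sigma_k(i)}$ is at most $\gamma\beta+H_++o(1)\le\beta$. This closes the induction.

**Step 5: Value loss.** Apply (A.13) at $\star$, where $\vartheta\Phi_0(\alpha_0)\ge\vartheta\Phi_0(0)=2g_\star$. On $\mathcal U_\star$, the function $\widehat Q^{(0)}_{\tau+1}-\Delta_0$ is at most $-2g_\star\Lambda$ at the optimal action $a_\star$. It is at least $g_\star\Lambda$ at every other action.

Since $\|\Delta_0\|_2=o(1)\Lambda$, the greedy policy errs on all of $\mathcal U_\star$ except a set of volume $o(1)$. The term $t=0$ of (A.7) gives
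$$\operatorname{Reg}(\widehat Q^{(0)}_{\tau+1})\ge g_\star\Lambda\{\nu^{(0)}(\mathcal U_\star)-o(1)\}.$$
The estimation lower bound follows from $\operatorname{Reg}\le C\|E_0\|_2$.

For target-only FQI, (A.2) and Lemma A.1(d) give $\|E_0^+-y_0\|_2\le o(1)(\|E_0\|_2+\Lambda)$. The initial error is $O(\Lambda)$. The argument for (A.6) therefore bounds the error by $\{C\theta^\Upsilon+o(1)\}\Lambda$, and (A.7) bounds the value loss. ∎

### A.7 Proof of (6)

With coefficients computed by $\mathcal I$, Luo et al. define $h_{\rm w}=\sum_kw_kh_k$, where
$$h_k=\|[\mathcal I(r^{(k)}-r^{(0)})]\|_1+\int\|[\mathcal I(\rho^{(k)}-\rho^{(0)})(x'\mid\cdot)]\|_1\,dx'.$$
Subtracting the Bellman equations gives $Q^{*(k)}-Q^{*(0)}=F+F'$, with
$$F=r^{(k)}-r^{(0)}+\gamma(P^{(k)}-P^{(0)})V^{*(k)},\qquad F'=\gamma P^{(0)}(V^{*(k)}-V^{*(0)}).$$
We have $\|[\mathcal IF]\|_1\le Ch_k$, and hence $\|F\|_{L_1}\le C(N^{-d/2}h_k+N^{-\kappa})$. Bounded transition densities give $\|F'\|_\infty\le C\|F\|_{L_1}+\gamma\|F'\|_\infty$. Each coefficient of $\mathcal IF'$ is thus at most $C(N^{-d}h_k+N^{-d/2-\kappa})$ in absolute value.

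It follows that $[\mathcal I\delta^*]$ is the sum of a vector with $\ell_1$ norm $O(h_{\rm w})$ and a vector with $\ell_2$ norm $O(N^{-\kappa})$. Subadditivity of $\Psi$ gives (6). ∎
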